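# Polynomial-Time Markov Chain Monte Carlo for Dirichlet Process Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-standing problem in Bayesian nonparametrics is to sample the posterior of a Dirichlet process mixture in time polynomial in the number $n$ of observations. We solve it for univariate Gaussian location mixtures with a compactly supported base measure and well-specified data. We encode a mixture as a trace of variable length and change dimension by extending or truncating it. Our traces list moments, so adding a component leaves the moments already fixed unchanged. We prove that the resulting sampler has exactly the posterior as its invariant distribution. For every true mixing distribution, with probability tending to one over the data, it mixes in $n^{(\alpha+5)/2+o(1)}$ steps of nearly linear cost, where $\alpha$ is the concentration parameter. The best earlier guarantee known to us is quasi-polynomial.

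## 1. Introduction

A ***Dirichlet process (DP) mixture*** (Ferguson, 1973; Lo, 1984) models data by a mixture with an unbounded number of components. Its posterior is usually explored by Markov chain Monte Carlo (MCMC), and many samplers are available (Escobar & West, 1995; Neal, 2000; Jain & Neal, 2004; Papaspiliopoulos & Roberts, 2008).

However, little is known about how long they must run. Petrone et al. (1999) proved uniform ergodicity of Gibbs samplers, with a bound that deteriorates rapidly in $n$. The estimates of Ghosal & van der Vaart (2001) give a bound of $n^{O(\log n)}$ for proposals drawn from the prior. We know of no polynomial bound for any algorithm, even for Gaussian components on the line. The number of components that the data resolve can grow with $n$, and a search over their parameters costs a power of $n$ for each.

**Contributions.** We introduce ***moment-trace Metropolis–Hastings*** (MT-MH), which uses sequences of moments (Sec. 2) that resemble the variable-length traces of Mak et al. (2022). Its proposal density has a closed form, and its acceptance decision is made exactly from a finite trace (Sec. 3). We then prove that it mixes in polynomial time, with an exponent independent of the number, weights and separation of the true components (Sec. 4).

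*The main text gives outlines; complete proofs are in the appendix.*

**Notation.** Fix $I=[-R,R]$ and let $\varphi$ be the standard Gaussian density. For a finite signed measure $\mu$ on $I$, write $\mu(P)=\int P\,d\mu$, $m_l(\mu)=\mu(\theta^l)$ and $f_\mu=\varphi*\mu$. The monic Hermite polynomials $\mathrm{He}_l$ satisfy
$$\int \mathrm{He}_l\,f_\mu=m_l(\mu),\qquad \frac{f_\mu}{\varphi}=\sum_{l\ge0}m_l(\mu)\frac{\mathrm{He}_l}{l!},\tag{1}$$
and $e_l:=\mathrm{He}_l/\sqrt{l!}$ are orthonormal in $L^2(\varphi)$. We take $n\ge16$ and set $k:=\lceil\log n/\log\log n\rceil$.

## 2. Background

### 2.1 Nonparametric involutive MCMC

An involutive sampler draws an auxiliary variable, applies an involution, and accepts or rejects (Neklyudov et al., 2020). Mak et al. (2022) carry this over to traces of varying length. Their involutions commute with truncation, and they append fresh coordinates until the proposal is determined. Their first example swaps two traces of an infinite Gaussian mixture, each listing the component means. We use a similar extension to decide acceptance, and our sampler can be viewed as a swap of traces that list moments.

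### 2.2 Dirichlet process mixtures

Let $a$ be a positive function on $I$ with $\alpha:=\int_I a$, and let $\Pi$ be the DP with base measure $a(\theta)d\theta$. A draw $G=\sum_iw_i\delta_{\theta_i}$ can be revealed one ***stick*** at a time. Each atom takes a $\mathrm{Beta}(1,\alpha)$ fraction of the unallocated mass and has location density $a/\alpha$ (Sethuraman, 1994). Given data $x_1,\dots,x_n$, the posterior is
$$\pi(dG):=\frac{L(G)}{Z}\,\Pi(dG),\qquad L(G):=\prod_{i=1}^n f_G(x_i),\qquad Z:=\int L\,d\Pi .$$

### 2.3 Moment sequences

Let $\mathcal M_l\subset\mathbb R^l$ be the set of vectors $(m_1,\dots,m_l)$ of moments of probability measures on $I$. A vector $c\in\mathbb R^l$ acts linearly on polynomials by $c(1)=1$ and $c(\theta^j)=c_j$.

Let $\mathcal P_l$ be the set of monic polynomials of degree $l$ that have all their roots in $I$ and do not change sign on $I$. For such $P$, the function $|P|$ agrees on $I$ with $P$ or $-P$. For a vector $c$ and a nonnegative measure $\mu$, define
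$$\delta_l(c):=\min_{P\in\mathcal P_l}c(|P|),\qquad h_j(\mu):=\min_P\mu(P^2),$$
where the second minimum is over monic $P$ of degree $j$ with roots in $I$. We write $\delta_l(G)$ for the value at the moments of $G$. Multiplying a minimiser by $\theta$ or $\theta\pm R$ shows that, for probability measures,
$$h_{j+1}\le R^2h_j,\qquad \delta_{l+1}\le2R\,\delta_l,\qquad \delta_{2j}\le h_j\le2R\,\delta_{2j-1}.\tag{2}$$

The following is classical (Karlin & Shapley, 1953; Skibinsky, 1967; Dette & Studden, 1997, Ch. 1).

**Fact 2.1.**

1. A vector $c\in\mathbb R^l$ is interior to $\mathcal M_l$ if and only if $\delta_l(c)>0$.
2. If $c$ is interior to $\mathcal M_l$, or $l=0$, then $\{x:(c,x)\in\mathcal M_{l+1}\}$ is an interval of length at least $R\,\delta_l(c)$. For $x$ in this interval, $\delta_{l+1}(c,x)$ is the distance from $x$ to the nearer endpoint.
3. Taking moments is a bijection from probability measures with exactly $r$ atoms, all in $(-R,R)$, onto the interior of $\mathcal M_{2r-1}$.

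The inverse map is ***Gauss quadrature***, computed by an eigendecomposition of order $r$ (Golub & Welsch, 1969). For $c\in\mathbb R^{2r-1}$, let $Q(c_0,c)$ be the $r$-atom measure on $(-R,R)$ with mass $c_0$ and moments $c$, when it exists.

The ***Hankel determinant*** is
$$D_r(\mu):=\det[m_{i+j}(\mu)]_{0\le i,j<r}=\prod_{j<r}h_j(\mu).$$
If $\mu$ is atomic and $\mu_S$ is its restriction to a set $S$ of $r$ atoms, the Cauchy–Binet formula gives
$$D_r(\mu)=\sum_{|S|=r}D_r(\mu_S),\qquad D_r(\mu_S)=\prod_{i\in S}w_i\prod_{i<j\in S}(\theta_i-\theta_j)^2.\tag{3}$$

## 3. Moment-trace Metropolis–Hastings

### 3.1 Example: adding a component

Take $R=2$. The trace $[0,1,0]$ lists the first three moments of $\frac12\delta_{-1}+\frac12\delta_1$. Appending two coordinates gives, say, $[0,1,0,2,0]$, which denotes $\frac14\delta_{-\sqrt2}+\frac12\delta_0+\frac14\delta_{\sqrt2}$. A component has been added and the other two have moved, but the first three moments are unchanged.

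By (1), the data determine $m_l$ to an accuracy of roughly
$$\sigma_l:=\sqrt{l!/n}.$$
They therefore fix a prefix of the trace and say little about the rest. We propose this prefix near its empirical value.

### 3.2 State space, target density and assumptions

A ***trace*** $(\nu,t,m_1,\dots,m_{2r-1})$ consists of a stick-breaking measure $\nu$, a mass $t$, and a list of moments. It denotes $t\nu$ plus $r$ further atoms, chosen to realise the listed moments.

To keep the computation finite, call an atom ***heavy*** if its weight exceeds $n^{-2}$, and ***light*** otherwise. Let $G^\flat$ be the restriction of $G$ to its heavy atoms. The listed moments are those of $G^\flat$.

The target is $\pi$. Correctness holds for arbitrary data. For the mixing bound we assume:

- **(A1)** $0<a_-\le a\le a_+<\infty$ on $I$.
- **(A2)** The $x_i$ are independent draws from $f_*:=f_{G^*}$, where $G^*$ is a probability measure on $I$. It may be discrete or continuous, and may depend on $n$.

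**Auxiliary kernel.** Write $H_r:=(\mathrm{He}_1,\dots,\mathrm{He}_{2r-1})^{\mathsf T}$ and
$$\hat m:=\frac1n\sum_iH_r(x_i),\qquad \hat M_r:=\frac1n\sum_iH_r(x_i)H_r(x_i)^{\mathsf T}+\frac1n\operatorname{diag}\big(1!,\dots,(2r-1)!\big).$$
Let $q_r$ be the Gaussian density with mean $\hat m$ and covariance $(\log^2n/n)\hat M_r$.

**Proposal density.** Let $a(\mu)$ be the product of $a$ over the atoms of $\mu$. Let $m(\mu)$ be the vector of moments $1,\dots,2r-1$, with $r$ given by the context. Define
$$\rho(G):=\frac{1}{k+1}\Big(1+\alpha\sum_{r=1}^kq_r\big(m(G^\flat)\big)\Psi_r(G)\Big),\qquad \Psi_r(G):=\sum_{|S|=r}\frac{D_r(G_S)^2}{a(G_S)},\tag{4}$$
where $S$ ranges over sets of heavy atoms. By the Pfaffian identity of de Bruijn (1955), no enumeration is needed:
$$\Psi_r(G)^2=\det\Big[\sum_{i\text{ heavy}}\frac{w_i^2}{a(\theta_i)}(l-j)\,\theta_i^{\,j+l-1}\Big]_{0\le j,l<2r},\tag{5}$$
with zeros on the diagonal.

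### 3.3 Algorithm

> **MT-MH.** Start from a single atom at $0$. Given the current sample $G$:
>
> 1. Draw $r$ uniformly from $\{0,\dots,k\}$. Set $t=1$ if $r=0$, and otherwise draw $t\sim\mathrm{Beta}(\alpha,1)$. Reveal sticks of $\nu\sim\Pi$ until the unallocated mass is at most $n^{-2}$.
> 2. If $r=0$, propose $G':=\nu$. Otherwise draw $m\sim q_r$ and propose
> $$G':=Q\big(1-t,\ m-m((t\nu)^\flat)\big)+t\nu .$$
> If this quadrature does not exist or has a light atom, repeat $G$ and end the iteration.
> 3. Draw $U$ uniformly from $(0,1)$. Extend the stick sequences of $G$ and $G'$, the shorter first, until they decide whether
> $$U<\frac{L(G')\,\rho(G)}{L(G)\,\rho(G')}.$$
> 4. Accept $G'$ if the inequality holds, and otherwise repeat $G$.

**Remark 3.1.**

1. Step 3 brackets each $f_G(x_i)$ by placing the unallocated mass at the points of $I$ nearest to and farthest from $x_i$.
2. To view MT-MH as a swap of traces, convert $G$ to a trace by choosing $(r,S)$ in proportion to its term in (4). The acceptance ratio does not depend on this choice, so it can be omitted.
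3. We count real arithmetic, evaluations of $a$ and of elementary functions, and scalar random draws as unit operations. An eigendecomposition of order $r$ counts as $O(r^3)$ operations.

### 3.4 Correctness

The map from $r$ weights and locations to $2r$ moments has a confluent Vandermonde Jacobian. Combined with the density of DP weights, it gives exactly the factor $D_r^{-2}$. This identifies the law of a successful proposal as $\rho\,\Pi$, and detailed balance follows (App. A).

**Theorem 3.2 (Invariance and cost).** *For any data, every iteration of MT-MH terminates almost surely and the chain is reversible with respect to $\pi$. The expected cost of $T$ iterations is*
$$O\big(n\log^2n+Tn(\log(nT)+\max_i|x_i|)\big).$$

## 4. Mixing time

MT-MH is an independence sampler, so we must bound the ratio $L/(Z\rho)$. Define
$$\|\mu\|_*^2:=\int \frac{f_\mu^2}{f_*},\qquad M_r:=\int H_rH_r^{\mathsf T}f_* .$$

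### 4.1 Stopping the trace

We stop the moment trace of $G^*$ at an order $r$ just before the data cease to resolve it. Up to this order, every measure near $G^*$ has almost the same Hankel determinant. Hence $\rho$ is typically at least $1/V$ near $G^*$, up to a polynomial factor, where
$$V:=\frac{\det(M_r/n)^{1/2}}{D_r(G^*)^2}.$$
The sampler need not know $r$, since it selects this order with probability $1/(k+1)$.

### 4.2 Extending the trace

We next show that $Z/L(G^*)$ is at least $V$, again up to a polynomial factor. To do so, we extend the stopped trace until its remaining coordinates are invisible to the data. Since $\sigma_l$ grows factorially, only $o(\sqrt{\log n})$ coordinates are needed. Each costs a factor $e^{o(\sqrt{\log n})}$, so together they cost $n^{o(1)}$.

The factor $V$, for which we have only a quasi-polynomial lower bound, thus cancels from $Z\rho$.

**Theorem 4.1 (Polynomial mixing).** *Assume (A1) and (A2), and let $G_T$ be the state after $T$ iterations. There is $\tau_n=n^{(\alpha+5)/2+o(1)}$ such that, with probability $1-O(1/\log n)$ over the data,*
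$$\|\mathrm{Law}(G_T)-\pi\|_{\mathrm{TV}}\le e^{-T/\tau_n}+e^{-\frac12\log^2n}\qquad\text{for all }T .$$
*If $G^*$ has at most $K$ atoms, one may also take $\tau_n=n^{\alpha/2+o(1)}(\log n)^{6K}$. The $O$ and $o$ terms depend only on $R,\alpha,a_\pm$, and are uniform in $G^*$.*

**Corollary 4.2.** *On the same event, any inverse polynomial accuracy is reached in $n^{(\alpha+7)/2+o(1)}$ expected operations. Any accuracy $\epsilon>0$ is reached in expected time polynomial in $n$ and $1/\epsilon$.*

Cluster labels are drawn conditionally on $G$, so the total variation bound also holds for the partition of the data. By uniformity, the theorem covers data generated from the prior.

## 5. Related work and Conclusion

**Samplers for mixtures.** Tosh & Dasgupta (2014) prove mixing time lower bounds for Gibbs sampling of finite Gaussian mixtures. Mou et al. (2019) obtain polynomial mixing for a power posterior of a symmetric mixture of two Gaussians. Theorem 4.1 concerns the untempered posterior with an unbounded number of components.

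**Trans-dimensional moves.** The split and combine moves of Richardson & Green (1997) preserve the first two moments. Extending a moment trace preserves all the listed ones. Crossing dimensions by extension and truncation also appears in Mak et al. (2022), who do not study mixing times. Our proof does not use their correctness theorem. Revealing sticks on demand is retrospective sampling (Papaspiliopoulos & Roberts, 2008).

**Moment methods.** Hermite moment estimates and Gauss quadrature are used for point estimation of mixtures by Lindsay (1989) and Wu & Yang (2020). Ghosal & van der Vaart (2001) use moment matching to bound prior mass. Our argument needs a prior mass bound that matches an explicit proposal density to within a polynomial factor, which Prop. C.2 supplies.

**Conclusion.** We have given an exactly invariant, polynomial-time sampler for the DP Gaussian location mixture. The guarantee covers one dimension, known variance, a compactly supported base measure and well-specified data. It is asymptotic, and we make no claim about practical speed or finite-precision arithmetic.

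---

# Appendix

## A. Correctness of MT-MH

In this section we express the prior in moment coordinates and prove Theorem 3.2.

**Lemma A.1.** *For $r\ge1$ and measurable $F\ge0$,*
$$\int\Pi(dG)\sum_{|S|=r}F(G,G_S)=\int\Pi(d\nu)\int_0^1t^{\alpha-1}dt\int F(Q+t\nu,Q)\,\frac{a(Q)}{D_r(Q)^2}\,dc,$$
*where $Q=Q(1-t,c)$ and $c\in\mathbb R^{2r-1}$ ranges over the vectors for which it exists.*

*Proof.* The DP is obtained by normalising the atoms of a Poisson process with intensity $y^{-1}e^{-y}dy\,a(\theta)d\theta$. The total mass is $\mathrm{Gamma}(\alpha)$ and is independent of the normalised measure.

The multivariate Mecke formula (Last & Penrose, 2017, Ch. 4) replaces the sum over $S$ by an integral over $r$ added atoms $(y_i,\theta_i)$, with $\theta_1<\dots<\theta_r$. Let $z$ be the new total mass, $w_i=y_i/z$ and $t=1-\sum w_i$. This substitution has Jacobian $z^r$, and the integrating measure becomes
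$$\frac{z^{\alpha-1}e^{-z}}{\Gamma(\alpha)}dz\cdot t^{\alpha-1}\prod_i\frac{a(\theta_i)}{w_i}\,dw_i\,d\theta_i\cdot\Pi(d\nu).$$
The $z$-integral is one. The map from $(w,\theta)$ to the moments of orders $0,\dots,2r-1$ is injective by Fact 2.1(3). Its Jacobian has absolute value $\prod_iw_i\prod_{i<j}(\theta_i-\theta_j)^4$. By (3), the product of this Jacobian and $\prod_iw_i$ is $D_r(Q)^2$. ∎

*Proof of Theorem 3.2.* For $r\ge1$, substitute $c=m-m((t\nu)^\flat)$ in Step 2. A successful proposal has $m(G'^\flat)=m$, and $t$ has density $\alpha t^{\alpha-1}$. By Lemma A.1, successful proposals of order $r$ have density $\alpha q_r(m(G^\flat))\Psi_r(G)$ with respect to $\Pi$. Averaging over $r$ gives the subprobability measure $\rho\,\Pi$. The flow from $G$ to $G'$ is therefore
$$Z^{-1}\min\{L(G)\rho(G'),\,L(G')\rho(G)\}\,\Pi(dG)\,\Pi(dG'),$$
which is symmetric.

For termination and cost, imagine all sticks drawn in advance. Put $Y:=\exp(2R\max_i|x_i|+R^2/2)$. With unallocated mass at most $\zeta$, the bracket for $\log L$ has width at most $n\zeta Y$. Each $\log U$ has density at most one and is independent of the ratio it is compared with. So it falls within $2n\zeta Y$ of the log ratio with probability at most $4n\zeta Y$.

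After $j$ sticks the expected unallocated mass is at most $\gamma^j$, where $\gamma=\alpha/(1+\alpha)$. Take $\zeta=n^{-2}\gamma^{j/2}$. By Markov's inequality, the probability that any of the $T$ proposals ever needs more than $j$ sticks is at most
$$T\big(\gamma^j/\zeta+4n\zeta Y\big)\le T\gamma^{j/2}(n^2+4Y).$$
The largest number of sticks thus has mean $O(\log(nTY))$. Each atom costs $O(n)$ operations. The linear algebra, including (5), costs $O(k^4)$ per iteration, and forming $\hat m$ and $\hat M_k$ costs $O(nk^2)$ once. ∎

## B. Estimates for moments

From now on we assume (A1) and (A2) and take $n$ large. Constants $C$ and all asymptotic terms depend only on $R,\alpha,a_\pm$. Set
$$\lambda:=(k\log n)^{1/4},\qquad \Lambda:=e^\lambda .$$
Since $\sqrt k=o(\lambda)$ and $\lambda^2=o(\log n)$,
$$e^{O(\sqrt k)}(\log n)^{O(1)}=\Lambda^{o(1)},\qquad \Lambda^{O(\lambda)}=n^{o(1)},\qquad e^{O(k)}=n^{o(1)}.$$

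Let $\psi(x):=f_*(x)/\varphi(x)=\int e^{x\theta-\theta^2/2}G^*(d\theta)$. Then $\log\psi$ is $R$-Lipschitz and $\psi^{\pm1}\le e^{R|x|+R^2/2}$. In particular, $\|G\|_*\le C$ for every probability measure $G$ on $I$.

**Lemma B.1.** *Let $\kappa_l:=2e^{R^2+2R\sqrt l}$. For every polynomial $P$ of degree at most $l$,*
$$\kappa_l^{-1}\int P^2\varphi\le\int P^2\psi^{\pm1}\varphi\le\kappa_l\int P^2\varphi .$$

*Proof.* Since $e_j'=\sqrt j\,e_{j-1}$, differentiation has norm at most $\sqrt l$ on these polynomials in $L^2(\varphi)$. Translation by $\pm R$ therefore has norm at most $e^{R\sqrt l}$. The identity
$$\int P^2e^{\pm Rx}\varphi=e^{R^2/2}\int P(x\pm R)^2\varphi(x)\,dx$$
gives the upper bounds. The lower bounds follow from $(\int P^2\varphi)^2\le\int P^2\psi\varphi\int P^2\psi^{-1}\varphi$. ∎

For a sequence $v$, put $\|v\|_*^2:=\int(\sum_lv_l\mathrm{He}_l/l!)^2\psi^{-1}\varphi$. By (1), this equals $\|\mu\|_*^2$ when $v$ is the full moment sequence of $\mu$. Lemma B.1, with the Cauchy–Schwarz and triangle inequalities, gives
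$$|v_l|\le\sqrt{\kappa_l\,l!}\,\|v\|_*,\qquad \|v\|_*\le\sum_l\sqrt{\kappa_l/l!}\,|v_l|.\tag{6}$$

A monic polynomial of degree $l$ with roots in $I$ has $\theta^u$-coefficient at most $\binom luR^{l-u}$ in absolute value. Since $\binom lu\sigma_u\le\sigma_l\,l^{(l-u)/2}/(l-u)!$, we also have
$$\sum_{u\le l}\binom luR^{l-u}e^{l-u}\sigma_u\le\sigma_l\exp(eR\sqrt l).\tag{7}$$

**Lemma B.2.** *If $\mu\ge0$ and $\sqrt n\,\|\mu-G^*\|_*\le2\log n$, then $|h_j(\mu)-h_j(G^*)|\le\Lambda^{o(1)}\sigma_{2j}$ for all $j\le k$.*

*Proof.* By (6), $|m_u(\mu-G^*)|\le\Lambda^{o(1)}\sigma_u$ for $u\le2k$. By (7), $|(\mu-G^*)(P^2)|\le\Lambda^{o(1)}\sigma_{2j}$ for every monic $P$ of degree $j$ with roots in $I$. Take minima over $P$. ∎

Let $A_l$ and $B_l$ be the Gram matrices of $e_1,\dots,e_l$ in $L^2(\psi\varphi)$ and $L^2(\psi^{-1}\varphi)$ respectively. Bounding their eigenvalues one by one would lose a superpolynomial factor, so we compare their determinants directly.

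**Lemma B.3.** *If $0\le l,l'\le2k$ and $|l-l'|=O(\lambda)$, then $\det A_l\det B_{l'}\le n^{o(1)}$.*

*Proof.* First consider the two Gram matrices of $e_0,\dots,e_l$. By Heine's formula, their determinants are $\mathbb Ee^{F}$ and $\mathbb Ee^{-F}$. Here $F=\sum_i\log\psi(\xi_i)$, and the $\xi_i$ are the eigenvalues of a random Hermitian matrix $X$ of order $l+1$ with density proportional to $e^{-\operatorname{tr}X^2/2}$.

By the Hoffman–Wielandt inequality, $F$ is $R\sqrt{l+1}$-Lipschitz in the Frobenius norm. Gaussian concentration, used as in Guionnet & Zeitouni (2000), gives $\mathbb Ee^{\pm(F-\mathbb EF)}\le e^{(l+1)R^2/2}$. The product of the two determinants is thus at most $e^{(l+1)R^2}$.

By Lemma B.1 and Schur complements, adding or deleting one index changes either determinant by a factor between $\kappa_{2k}^{-1}$ and $\kappa_{2k}$. We need $O(\lambda)$ such changes, and $\kappa_{2k}^{O(\lambda)}=n^{o(1)}$. ∎

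## C. Prior mass

In this section we stop and extend the moment trace of $G^*$. Define
$$r:=\min\{j\ge1:h_j(G^*)\le\Lambda\sigma_{2j}\},\qquad b:=\min\{l\ge1:\delta_l(G^*)\le\sigma_l/\Lambda\},$$
and $s:=\lfloor b/2\rfloor+1$. Thus $2s-1$ equals $b$ or $b+1$. We use this $r$ in the definition of $V$.

**Lemma C.1.** *We have $r\le s\le r+\lambda$ and $s\le(\frac12+o(1))k$. If $G^*$ has at most $K$ atoms, then $s\le K+1$.*

*Proof.* All quantities refer to $G^*$. Since $\delta_l\le(2R)^l$, Stirling's formula gives $b\le(1+o(1))k$. By (2), $h_s\le C\delta_b\le\Lambda\sigma_{2s}$, so $r\le s$. For $j=\lceil\lambda\rceil$,
$$\delta_{2r+j}\le(2R)^jh_r\le\frac{(2R)^j}{\sqrt{j!}}\,\Lambda\sigma_{2r+j}\le\frac{\sigma_{2r+j}}{\Lambda}.$$
Hence $b\le2r+\lceil\lambda\rceil$ and $s\le r+\lambda$. Finally, $\delta_{2K}=0$ if there are at most $K$ atoms. ∎

**Proposition C.2.** *Let $\varepsilon:=(n\log n)^{-1/2}$ and $\mathcal N:=\{G:\|G-G^*\|_*\le\varepsilon\}$. Then*
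$$\Pi(\mathcal N)\ge n^{-\alpha/2-o(1)}(\log n)^{-2s}\,V\ge e^{-o(\log^2n)}.$$

*Proof.* We construct a set of moment vectors of length $2s-1$ whose quadratures are close to $G^*$, and integrate over it.

**Step 1: an interior centre.** Put $\vartheta:=R\sigma_{b-1}/(2\Lambda)$, and let $c_l:=m_l(G^*)$ for $l<b$. Since $\delta_{b-1}(G^*)>\sigma_{b-1}/\Lambda$, Fact 2.1(2) shows that the possible values of the next moment form an interval of length greater than $2\vartheta$.

Choose $c_b$ in this interval, within $\vartheta$ of $m_b(G^*)$ and at least $\vartheta$ from both endpoints. If $2s-1=b+1$, let $c_{b+1}$ be the midpoint of its own interval, so that $\delta_{b+1}(c)\ge R\vartheta/2$. In both cases,
$$\delta_{2s-1}(c)\ge\Lambda^{-1-o(1)}\sigma_{2s-1}.\tag{8}$$

**Step 2: perturbations.** Let $d:=\max\{1,2s-\lceil3\lambda\rceil\}$, so $d\le b$. Let $\mathcal V$ consist of the $v\in\mathbb R^{2s-1}$ with
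$$\|(0,v_1,\dots,v_{d-1},0,\dots)\|_*\le\varepsilon/4,\qquad |v_u|\le\Lambda^{-2}\sigma_u\quad(d\le u<2s).$$
A perturbation acts on polynomials with $v(1)=0$.

Every coordinate satisfies $|v_u|\le\Lambda^{-2}e^{2s-u}\sigma_u$. For $u<d$, this follows from (6) and $e^{2s-u}\ge\Lambda^3$. By (7), every monic $P$ of degree $l<2s$ with roots in $I$ therefore satisfies
$$|v(P)|\le\Lambda^{-2+o(1)}e^{2s-l}\sigma_l.\tag{9}$$
Comparing (8) and (9) gives $\delta_{2s-1}(c+v)\ge\frac12\delta_{2s-1}(c)>0$. By Fact 2.1, the measure $G_v:=Q(1,c+v)$ exists.

**Step 3: the unlisted moments.** Put $\mu:=G_v-G^*$, so $m_u(\mu)=v_u$ for $u<b$. Let $P^*\in\mathcal P_b$ attain $\delta_b(G^*)$, with roots $y_1,\dots,y_b$, and set $N_u:=\prod_{i\le u}(\theta-y_i)$. By (9),
$$|\mu(N_u)|\le C\Lambda^{-1}e^{b-u}\sigma_u\qquad(u<b),$$
$$(G_v+G^*)(|P^*|)\le2\delta_b(G^*)+\vartheta+|v(P^*)|\le C\Lambda^{-1}\sigma_b .$$

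Let $S_j$ be the complete homogeneous symmetric polynomial of degree $j$. For $l\ge b$, Newton's interpolation formula reads
$$\theta^l=\sum_{u<b}S_{l-u}(y_1,\dots,y_{u+1})N_u(\theta)+S_{l-b}(y_1,\dots,y_b,\theta)P^*(\theta).$$
On $I^{u+1}$ we have $|S_{l-u}|\le\binom luR^{l-u}$. Integrating against $\mu$ and applying (7),
$$|m_l(\mu)|\le C\Lambda^{-1}e^{b-l}\exp(eR\sqrt l)\,\sigma_l\qquad(l\ge b).$$

Now apply the second inequality of (6) to the coordinates from $d$ onwards. Using $\sqrt l\le\sqrt b+\sqrt{l-b}$ to sum the series, we obtain
$$\|G_v-G^*\|_*\le\varepsilon/4+n^{-1/2}\Lambda^{-1+o(1)}\le\varepsilon/2.\tag{10}$$

**Step 4: integration.** Each weight $w_i$ of $G_v$ satisfies
$$w_i(2R)^{2s-2}\ge G_v\Big(\prod_{j\ne i}(\theta-\theta_j)^2\Big)\ge h_{s-1}(G_v)\ge\frac{\delta_{2s-1}(G_v)}{2R}.$$
By (8), all weights are at least $n^{-1/2-o(1)}$. We can therefore choose $t_0=n^{-1/2-o(1)}$ with the following property. For all $v\in\mathcal V$, $t\le t_0$ and $\nu$, the measure $(1-t)G_v+t\nu$ lies in $\mathcal N$, and its $s$ heaviest atoms are those of $G_v$.

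Apply Lemma A.1 with $s$ atoms, taking $F$ to indicate that $G_S=(1-t)G_v$ for some such $t$ and $v$. At most one $S$ qualifies for each $G$. Rescaling the moments by $1-t$ contributes a factor $(1-t)^{2s-1}/(1-t)^{2s}\ge1$, so
$$\Pi(\mathcal N)\ge\frac{t_0^\alpha a_-^s}{\alpha}\int_{\mathcal V}\frac{dv}{D_s(G_v)^2}.\tag{11}$$

**Step 5: comparison with $V$.** By (10) and Lemma B.2, $h_j(G_v)\le2h_j(G^*)$ for $j<r$, and $h_r(G_v)\le2\Lambda\sigma_{2r}$. By (2), it follows that $h_j(G_v)\le C\Lambda\sigma_{2j}$ for $r\le j<s$. Since $s-r\le\lambda$ and $\sigma_u$ is nondecreasing,
$$D_s(G_v)^2\le n^{o(1)}D_r(G^*)^2\prod_{u=2r}^{2s-1}\sigma_u.\tag{12}$$

The set $\mathcal V$ is the product of an ellipsoid and a box. The unit ball in dimension $d-1<2s$ has volume at least $(\log n)^{-s}$, and the box has $O(\lambda)$ coordinates. Hence
$$\operatorname{vol}\mathcal V\ge n^{-o(1)}(\log n)^{-2s}(\det B_{d-1})^{-1/2}\prod_{u=1}^{2s-1}\sigma_u.\tag{13}$$
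As $|2r-d|=O(\lambda)$, Lemma B.3 gives $(\det B_{d-1})^{-1}\ge n^{-o(1)}\det A_{2r-1}$. Also,
$$\det(M_r/n)=\det A_{2r-1}\prod_{u=1}^{2r-1}\sigma_u^2.$$
Substituting (12) and (13) into (11) proves the first inequality.

For the second, use $\det A_{2r-1}\ge\kappa_{2k}^{-2k}$, $\sigma_u\ge n^{-1/2}$ and $h_j(G^*)\le R^{2j}$. These give $V\ge e^{-O(k\log n)}$. ∎

## D. Proof of polynomial mixing

In this section we control the likelihood, bound the proposal density from below, and deduce Theorem 4.1. Write $L_*:=L(G^*)$ and $|y|_r^2:=n\,y^{\mathsf T}M_r^{-1}y$. By (1) and Cauchy–Schwarz,
$$|m(\mu)|_r\le\sqrt n\,\|\mu\|_*.\tag{14}$$

### D.1 Typical data

**Lemma D.1.** *With probability $1-O(1/\log n)$, all of the following hold.*

1. *$Z\ge\frac12L_*\Pi(\mathcal N)$ and $\max_i|x_i|\le\log n$.*
2. *$\frac12M_r\preceq\hat M_r\preceq2M_r$ and $|\hat m-m(G^*)|_r\le\log n$.*
3. *Every $G$ satisfies $L(G)\le n^{o(1)}L_*$. If $\sqrt n\|G-G^*\|_*\ge\log n$, then $L(G)\le e^{-\frac19\log^2n}L_*$.*

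*Proof.* (1) The average of $L(G)/L_*$ over $\Pi(\cdot\mid\mathcal N)$ has mean one. By Jensen's inequality, its second moment is at most $(1+\varepsilon^2)^n\le e^{1/\log n}$. Chebyshev's inequality gives the bound on $Z$. Gaussian tails give the bound on the data.

(2) Hypercontractivity states that $\|P\|_{L^8(\varphi)}\le7^{\deg P/2}\|P\|_{L^2(\varphi)}$ (Janson, 1997, Ch. 5). Together with Lemma B.1 and Cauchy–Schwarz, it gives
$$\|g\|_{L^4(f_*)}\le n^{o(1)}\|g\|_{L^2(f_*)}\qquad\text{for }g=P\text{ or }g=P/\psi,\quad\deg P\le7k.\tag{15}$$
Take an $L^2(f_*)$-orthonormal basis of a subspace of either kind. Its empirical Gram matrix has expected squared Frobenius distance at most $n^{-1+o(1)}$ from the identity.

The diagonal correction in $\hat M_r$ is at most $(\kappa_{2k}/n)M_r$, so the first claim follows. The second follows from $\mathbb E|\hat m-m(G^*)|_r^2\le2k$ and Markov's inequality.

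(3) Let $\beta(x)$ be the vector of an $L^2(f_*)$-orthonormal basis of the span of $e_1/\psi,\dots,e_{7k}/\psi$. It has mean zero, and $\mathbb E|\beta|^4\le n^{o(1)}$ by (15). The variable $n^{-1}|\sum_i\beta(x_i)|^2$ has mean $7k$ and variance at most $14k+n^{-1}\mathbb E|\beta|^4$.

Also let $E:=2\psi^{-1}\sum_{l>7k}R^l|e_l|/\sqrt{l!}$. By Lemma B.1 and Stirling's formula, $\|E\|_{L^2(f_*)}\le n^{-3}$.

Since $k/\lambda^4=1/\log n$, the Chebyshev and Markov inequalities show that, with probability $1-O(1/\log n)$,
$$\Big|\sum_i\beta(x_i)\Big|\le\lambda\sqrt n,\qquad \frac1n\sum_i\beta(x_i)\beta(x_i)^{\mathsf T}\succeq\tfrac12\,\mathrm{Id},$$
$$\max_i|\beta(x_i)|\le n^{1/3},\qquad \sum_iE(x_i)\le\frac1n .$$

Suppose $\sqrt n\|G-G^*\|_*\le\log n$. By (1), $f_G/f_*-1=g+g'$, where $g$ lies in the span of $\beta$ and $|g'|\le E$. Put $y:=\sqrt n\|g\|_{L^2(f_*)}$, which is within $n^{-2}$ of $\sqrt n\|G-G^*\|_*$. Then $|g(x_i)|\le\frac14$ for all $i$. On this range $\log(1+z)\le z-z^2/4$, so
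$$\log\frac{L(G)}{L_*}\le\lambda y-\frac{y^2}{8}+\frac2n .$$
The right side is at most $2\lambda^2+1=o(\log n)$. When $\sqrt n\|G-G^*\|_*=\log n$, it is at most $-\frac19\log^2n$. Concavity of $\log L$ along segments from $G^*$ extends this bound to all more distant $G$. ∎

### D.2 The importance ratio

Fix data satisfying Lemma D.1, and let $\omega:=L/(Z\rho)$. By Prop. C.2 and $\rho\ge1/(k+1)$,
$$\sup_GL(G)/Z\le e^{o(\log^2n)},\qquad\sup_G\omega(G)\le e^{o(\log^2n)}.\tag{16}$$
Put $N:=\lceil\log^2n\rceil$. Call $G$ ***tame*** if it has at most $N$ heavy atoms and its light atoms have total mass at most $1/n$.

**Lemma D.2.** *The posterior probability that $G$ is not tame is at most $e^{-(1-o(1))\log^2n}$.*

*Proof.* If the mass unallocated after $N$ sticks is at most $n^{-2}$, then there are at most $N$ heavy atoms and the light mass is at most $(N+1)n^{-2}$. Under $\Pi$, this fails with probability
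$$\mathbb P\big(\mathrm{Poisson}(2\alpha\log n)\ge N\big)\le e^{-N}.$$
Now apply (16). ∎

**Proposition D.3.** *Every tame $G$ satisfies*
$$\omega(G)\le\bar\omega:=n^{\alpha/2+o(1)}(\log n)^{4s}\binom Nr .$$

*Proof.* If $\sqrt n\|G-G^*\|_*\ge\log n$, then $\omega(G)\le1$ by Lemma D.1 and Prop. C.2.

Otherwise, tameness gives $\|G-G^\flat\|_*\le C/n$, so $\sqrt n\|G^\flat-G^*\|_*\le2\log n$. By (14) and Lemma D.1(2), $|m(G^\flat)-\hat m|_r\le3\log n$. Therefore
$$q_r\big(m(G^\flat)\big)\ge e^{-9}(4\pi\log^2n)^{-r}\det(M_r/n)^{-1/2}.$$

By Lemma B.2 and the definition of $r$, we have $h_j(G^\flat)\ge\frac12h_j(G^*)$ for $j<r$. By (3) and Cauchy–Schwarz,
$$\Psi_r(G)\ge a_+^{-r}\binom Nr^{-1}D_r(G^\flat)^2\ge(4a_+)^{-r}\binom Nr^{-1}D_r(G^*)^2 .$$
Keeping only the term of order $r$ in (4),
$$\rho(G)\ge n^{-o(1)}(\log n)^{-2s}\binom Nr^{-1}V^{-1}.$$

Finally, Lemma D.1 and Prop. C.2 give $L(G)/Z\le n^{\alpha/2+o(1)}(\log n)^{2s}V^{-1}$. Divide the two bounds. ∎

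### D.3 Convergence

*Proof of Theorem 4.1.* We use the minorisation of Mengersen & Tweedie (1996) on the set $\mathcal G:=\{\omega\le\bar\omega\}$. The initial state is tame, so it lies in $\mathcal G$. By Lemma D.2 and Prop. D.3,
$$p:=\pi(\mathcal G^c)\le e^{-(1-o(1))\log^2n}.$$

Recall that $\pi=\omega\rho\,\Pi$. From any $G\in\mathcal G$, the transition kernel dominates
$$\min\Big\{1,\frac{\omega(G')}{\omega(G)}\Big\}\rho(G')\,\Pi(dG')\ \ge\ \bar\omega^{-1}\,\mathbf 1_{\mathcal G}(G')\,\pi(dG').$$
So with probability $(1-p)/\bar\omega$, the next state is a fresh draw from $\pi(\cdot\mid\mathcal G)$. Call this a regeneration. The probability of leaving $\mathcal G$ in one step is at most $\int_{\mathcal G^c}\omega^{-1}d\pi\le p/\bar\omega$.

The chain thus leaves $\mathcal G$ before regenerating with probability at most $p/(1-p)\le2p$. The probability that neither occurs within $T$ steps is at most $e^{-T/(2\bar\omega)}$. After a regeneration, the law of the chain stays within $p$ of $\pi$, by invariance. Hence
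$$\|\mathrm{Law}(G_T)-\pi\|_{\mathrm{TV}}\le e^{-T/(2\bar\omega)}+3p .$$

By Lemma C.1, both $(\log n)^s$ and $\binom Nr\le(eN/r)^r$ are at most $n^{1/2+o(1)}$. So $\bar\omega\le n^{(\alpha+5)/2+o(1)}$. If $G^*$ has at most $K$ atoms, use $r\le s\le K+1$ and $\binom Nr\le N^r$ instead. ∎

*Proof of Corollary 4.2.* If $\epsilon\ge2e^{-\frac12\log^2n}$, take $T=\lceil\tau_n\log(2/\epsilon)\rceil$ and apply Theorems 3.2 and 4.1.

For smaller $\epsilon$, apply the same minorisation on the whole space, using (16). Then $e^{o(\log^2n)}\log(1/\epsilon)\le1/\epsilon$ iterations suffice. ∎
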